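\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of Near Optimality for Finite Approximations of Lipschitz Mean-field Type Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a team of agents who minimize a $\beta$-discounted cost and interact through the empirical distribution of their states. The state space is compact, the action set is finite, and the cost and the dynamics are Lipschitz with constants $K_c$ and $K_f$, where $2\beta K_f<1$. Bayraktar, B\"auerle and Kara proved that if the state space is cut into bins of diameter at most $L$, then the policy of the resulting finite model has regret at most $4K_cL/((1-\beta)^2(1-2\beta K_f))$.

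We give a short, self-contained proof of this bound, with the same constant. It uses neither the optimality equation of the continuous problem nor any regularity of its value function. We take the least Lipschitz majorant of the value function of the finite model, bound the gap between the two by one scalar inequality, and sum a telescoping series. A one-agent example shows that neither the factor $4$ nor the power of $1-\beta$ can be reduced in general. Under the same assumptions, the argument gives explicit constants for the two infinite population schemes of these authors, where in the sampling scheme all agents share one sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a simpler proof that quantizing the states of a mean-field team yields a nearly optimal policy. We begin with the model, which is that of Bayraktar, B\"auerle and Kara \cite{BBK}.

There are $N$ agents, with states in $\X\subset\mathbb{R}^l$ and actions in $\U\subset\mathbb{R}^m$. For a vector $\bx=(x^1,\dots,x^N)$ we write $\mu_\bx=\frac1N\sum_i\delta_{x^i}$. The set of such measures on a space $S$ is $\cP_N(S)$, and $\cP(S)$ is the set of all Borel probability measures on $S$. Agent $i$ moves according to
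\[
x^i_{t+1}=f(x^i_t,u^i_t,\mu_{\bx_t},w^i_t,w^0_t),
\]
where $f$ is measurable. The idiosyncratic noises $w^i_t$, $i\ge1$, are i.i.d., and the common noises $w^0_t$ form an independent i.i.d.\ sequence. We abbreviate the $N$ equations to $\bx_{t+1}=\bff(\bx_t,\bu_t,\bw_t)$. The team pays
\[
\bc(\bx,\bu)=\frac1N\sum_{i=1}^Nc(x^i,u^i,\mu_\bx)
\]
at each stage. An admissible policy $\gamma$ chooses $\bu_t$ as a measurable, possibly randomized, function of $\bx_0,\dots,\bx_t,\bu_0,\dots,\bu_{t-1}$. For $0<\beta<1$, its cost and the optimal cost are
\[
J^N_\beta(\bx_0,\gamma)=\sum_{t=0}^\infty\beta^tE_\gamma[\bc(\bx_t,\bu_t)],
\qquad
J^{N,*}_\beta(\bx_0)=\inf_\gamma J^N_\beta(\bx_0,\gamma).
\]
The difference between the two is the \emph{regret} of $\gamma$.

\subsection{Problem Motivation}

To obtain a finite problem, one cuts $\X$ into bins and records only the number of agents in each bin. The main theorem of \cite{BBK} bounds the regret of the resulting policy under Lipschitz assumptions.\footnote{This is Theorem 3, in Section 3.4, of the version whose numbering we follow. It is Theorem 4 in the arXiv version of July 2023.} Its proof has five parts: an identification of the team problem with a measure valued Markov decision process (MDP), Wasserstein estimates for the kernel of that MDP, a Lipschitz bound on its optimal value, a comparison with the value of the finite model, and an estimate for the policy.

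Most of this work concerns the optimal value of the continuous problem. To bound a regret, however, it suffices to have one function that nearly satisfies the Bellman inequality for all actions and nearly attains equality for the actions that are used. We write down such a function directly from the solution of the finite model.

\subsection{Literature Review and Contributions}

Measure valued formulations of the team problem and their infinite population limits are studied in \cite{Bauerle,MottePham}. For more recent work on model approximation and learning in mean-field control, see \cite{BK,CL}.

Error bounds for quantized MDPs go back at least to \cite{Bertsekas,Whitt}. Bounds under Wasserstein continuity are given in \cite{SYL,KSY}. The shortest route we know from earlier work to the theorem of \cite{BBK} treats the team as an MDP on $\X^N$ and has four steps:
\begin{itemize}
\item[(a)] establish the optimality equation on the continuous space;
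\item[(b)] show by value iteration that its solution is Lipschitz \cite{Hinderer};
\item[(c)] compare that solution with the solution of the aggregated model \cite{TVR};
\item[(d)] bound the loss of a policy that is greedy for an approximate solution \cite{SinghYee}.
\end{itemize}
For finite MDPs, steps (c) and (d) together are \cite[Lemma 1]{AHL}. Our proof omits (a) and (b), keeping only the one-step Lipschitz computation that underlies (b). A single scalar inequality takes the place of (c), and (d) becomes a telescoping sum. Dynamic programming is used only for the finite model.

The ingredients are classical. The formula for the majorant is McShane's \cite{McShane}. That such a regularization preserves an approximate Bellman inequality is the principle behind sup-convolution in the theory of viscosity solutions \cite{CIL}. The telescoping identity is the usual verification argument, and is a form of the performance difference lemma \cite{KL}. The closest earlier bounds in spirit are those that involve only the approximate value function, such as \cite[Theorem 2(1)]{BMNO}. There the error of the model is tested on that function itself, which in our setting jumps at the boundaries of the bins. The step we add is to test it on the Lipschitz majorant instead. We have not found this step in the literature on quantized MDPs.

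\medskip
\noindent{\bf Contributions:} All results assume a compact state space, a finite action set, and Lipschitz cost and dynamics (Assumption \ref{as:main}).
\begin{itemize}
\item In Section \ref{sec:finite}, for $2\beta K_f<1$, we prove the theorem of \cite{BBK} with its original constant, for every $N$ and every choice of bins and weights. The proof also gives a bound that can be computed from the solved finite model. An example shows that the constant is asymptotically sharp as $\beta\to1$ and $K_f\to0$.
\item In Section \ref{sec:infinite}, again for $2\beta K_f<1$, we apply the same argument to the aggregation and sampling schemes of \cite{BBK} for an infinite population. As there, we start from an optimal policy of the approximate model, and the agents share one sample. We obtain explicit constants without passing to a limit in $N$.
\end{itemize}

\section{Finite Model Construction and Near Optimality}\label{sec:finite}

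Let $W_1$ denote the first order Wasserstein distance. The following hypotheses are those of \cite[Assumptions 1 and 2]{BBK}.

\begin{assumption}\label{as:main}
\begin{itemize}
\item[i.)] $\X$ is compact and $\U$ is finite.
\item[ii.)] There is a constant $K_f$ such that, for all values of the arguments,
\[
\|f(x,u,\mu,w^i,w^0)-f(x',u',\mu',w^i,w^0)\|\le K_f\big(\|x-x'\|+\|u-u'\|+W_1(\mu,\mu')\big).
\]
\item[iii.)] There is a constant $K_c$ such that, for all values of the arguments,
\[
|c(x,u,\mu)-c(x',u',\mu')|\le K_c\big(\|x-x'\|+\|u-u'\|+W_1(\mu,\mu')\big).
\]
\end{itemize}
\end{assumption}
In this section only measures in $\cP_N(\X)$ occur. Note that $c$ is bounded.

\subsection{State Space Discretization and the Finite MDP}\label{sec:model}

Partition $\X$ into Borel sets $B_1,\dots,B_M$ and put $L_\X=\max_j\diam B_j$. Choose points $\hat x_j\in B_j$, let $\hat\X$ be the set of these points, and let $\phi$ send $B_j$ to $\hat x_j$. On vectors, $\phi$ acts coordinatewise.

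The finite model has states $\hat\mu\in\cP_N(\hat\X)$. Its actions at $\hat\mu$ are the measures $\hat\Theta\in\cP_N(\hat\X\times\U)$ with first marginal $\hat\mu$. Thus $\hat\Theta$ says how many agents in each bin take each action.

Costs and transitions are averages with respect to a weight measure $\pi\in\cP(\X^N)$ that charges every product of bins. Draw $\bz$ from $\pi$ conditioned on $\mu_{\phi(\bz)}=\hat\mu$, and hand out the actions that $\hat\Theta$ lists for each bin to the agents of $\bz$ in that bin. Let $\pi_{\hat\Theta}$ be the law of the resulting state-action pair $(\bz,\ba)$, and set
\[
\hat k(\hat\Theta)=\int\bc(\bz,\ba)\,d\pi_{\hat\Theta},
\qquad
\hat\eta(\hat\mu'\mid\hat\Theta)=\int\Pr\big(\mu_{\phi(\bff(\bz,\ba,\bw))}=\hat\mu'\big)\,d\pi_{\hat\Theta}.
\]
The rule for handing out actions within a bin is left implicit in \cite[Section 3.3]{BBK}; a uniformly random assignment reproduces the cost formula given there. We allow any rule and any weights, because we use only that
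\begin{equation}\label{eq:support}
\mu_{(\phi(\bz),\ba)}=\hat\Theta\qquad\pi_{\hat\Theta}\text{-almost surely}.
\end{equation}

The optimal cost $\hat K$ of this finite MDP satisfies the Bellman equation
\begin{equation}\label{eq:bellman}
\hat K(\hat\mu)=\min_{\hat\Theta}\hat Q(\hat\Theta),
\qquad
\hat Q(\hat\Theta):=\hat k(\hat\Theta)+\beta\sum_{\hat\mu'}\hat K(\hat\mu')\,\hat\eta(\hat\mu'\mid\hat\Theta),
\end{equation}
where the minimum is over the actions at $\hat\mu$. A stationary policy is optimal exactly when it attains this minimum at every state \cite[Chapter 6]{Puterman}.

\subsection{Near Optimality of the Induced Policy}\label{sec:main}

The policy for the original team is obtained as follows.
\begin{itemize}
\item Solve \eqref{eq:bellman} and fix an optimal stationary policy $\hat g$.
\item Call $\bu$ \emph{prescribed} at $\bx$ if $\mu_{(\phi(\bx),\bu)}=\hat g(\mu_{\phi(\bx)})$.
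\item Let $\hat\gamma$ be any admissible policy that always uses a prescribed action. For instance, the actions for each bin may be handed out in the order of the agents' labels.
\end{itemize}
We view the solution of the finite model as a pair of functions on the original spaces,
\[
V(\bx)=\hat K(\mu_{\phi(\bx)}),\qquad Q(\bx,\bu)=\hat Q(\mu_{(\phi(\bx),\bu)}).
\]
By \eqref{eq:bellman}, $V(\bx)\le Q(\bx,\bu)$, with equality when $\bu$ is prescribed at $\bx$.

Give $\X^N$ the metric $d(\bx,\by)=\frac1N\sum_i\|x^i-y^i\|$. When $2\beta K_f<1$, put
\[
\Lambda=\frac{2K_c}{1-2\beta K_f},\qquad\text{so that}\qquad\Lambda=2K_c+2\beta K_f\Lambda .
\]
For a bounded Borel function $\psi$ on $\X^N$, define
\[
T\psi(\bx,\bu)=\bc(\bx,\bu)+\beta E[\psi(\bff(\bx,\bu,\bw))].
\]
We need two elementary lemmas.

\begin{lemma}\label{lem:T}
Let Assumption \ref{as:main} hold with $2\beta K_f<1$, and let $\psi$ be bounded and Borel.
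\begin{itemize}
\item[i.)] If $\psi$ is $\Lambda$-Lipschitz, then so is $T\psi(\cdot,\bu)$ for each $\bu$.
\item[ii.)] For every admissible $\gamma$,
\[
J^N_\beta(\bx_0,\gamma)=\psi(\bx_0)+\sum_{t=0}^\infty\beta^tE_\gamma\big[T\psi(\bx_t,\bu_t)-\psi(\bx_t)\big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Matching agents by label gives $W_1(\mu_\bx,\mu_\by)\le d(\bx,\by)$. Hence $\bc(\cdot,\bu)$ is $2K_c$-Lipschitz and $\bff(\cdot,\bu,\bw)$ is $2K_f$-Lipschitz. So $T\psi(\cdot,\bu)$ is Lipschitz with constant $2K_c+2\beta K_f\Lambda=\Lambda$.

(ii) Since $\bw_t$ is independent of $(\bx_t,\bu_t)$, we have $E_\gamma[\bc(\bx_t,\bu_t)]=E_\gamma[T\psi(\bx_t,\bu_t)-\beta\psi(\bx_{t+1})]$. Multiply by $\beta^t$ and sum.
\end{proof}

\begin{lemma}\label{lem:average}
The number $Q(\bx,\bu)$ lies between the infimum and the supremum of $TV(\bz,\bu)$ over all $\bz$ with $\phi(\bz)=\phi(\bx)$.
\end{lemma}

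\begin{proof}
Let $\hat\Theta=\mu_{(\phi(\bx),\bu)}$. By the definitions, $Q(\bx,\bu)=\int TV(\bz,\ba)\,d\pi_{\hat\Theta}$. By \eqref{eq:support}, almost every pair $(\bz,\ba)$ can be relabelled so that $\phi(\bz)=\phi(\bx)$ and $\ba=\bu$. Relabelling the agents does not change $TV(\bz,\ba)$, because $\bc$ and $V$ are symmetric and the idiosyncratic noises are i.i.d.
\end{proof}

We can now prove the theorem of \cite{BBK}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:main} hold with $2\beta K_f<1$. Then for every $\bx_0\in\X^N$,
\[
J^N_\beta(\bx_0,\hat\gamma)-J^{N,*}_\beta(\bx_0)\le\frac{4K_c}{(1-\beta)^2(1-2\beta K_f)}\,L_\X .
\]
\end{theorem}

\begin{proof}
Put $\eps=\Lambda L_\X$ and
\[
h(\bx)=\sup_{\by\in\X^N}\{V(\by)-\Lambda d(\bx,\by)\},\qquad D=\sup_\bx\{h(\bx)-V(\bx)\}.
\]
The function $h$ is the least $\Lambda$-Lipschitz function above $V$. It is bounded, so $D<\infty$.

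Since $0\le h-V\le D$, we have $0\le Th-TV\le\beta D$. If $\phi(\bz)=\phi(\bx)$, then $d(\bz,\bx)\le L_\X$, so $|Th(\bz,\bu)-Th(\bx,\bu)|\le\eps$ by Lemma \ref{lem:T}(i). Lemma \ref{lem:average} therefore gives
\begin{equation}\label{eq:sandwich}
Th(\bx,\bu)-\eps-\beta D\;\le\;Q(\bx,\bu)\;\le\;Th(\bx,\bu)+\eps .
\end{equation}
By the right inequality, the $\Lambda$-Lipschitz function $Th(\cdot,\bu)+\eps$ lies above $V$. It then lies above $h$:
\begin{equation}\label{eq:all}
Th(\bx,\bu)\ge h(\bx)-\eps\qquad\text{for all }\bx,\bu .
\end{equation}
By the left inequality,
\begin{equation}\label{eq:prescribed}
Th(\bx,\bu)\le V(\bx)+\eps+\beta D\qquad\text{if $\bu$ is prescribed at $\bx$}.
\end{equation}
Together these give $h-V\le2\eps+\beta D$, so $D\le2\eps/(1-\beta)$.

Now apply Lemma \ref{lem:T}(ii) with $\psi=h$. By \eqref{eq:all}, every policy costs at least $h(\bx_0)-\eps/(1-\beta)$. By \eqref{eq:prescribed} and $V\le h$, the policy $\hat\gamma$ costs at most $h(\bx_0)+(\eps+\beta D)/(1-\beta)$. Hence
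\begin{equation}\label{eq:final}
J^N_\beta(\bx_0,\hat\gamma)-J^{N,*}_\beta(\bx_0)\le\frac{2\eps+\beta D}{1-\beta}\le\frac{2\eps}{(1-\beta)^2},
\end{equation}
which is the stated bound.
\end{proof}

The proof of the main theorem is complete, and nothing below is needed for it.

\begin{remark}
The first bound in \eqref{eq:final} can be evaluated once the finite model is solved. Indeed, $V$ is constant on each product of bins, and $D$ is the maximum of $V(C')-V(C)-\Lambda\operatorname{dist}(C,C')$ over the finitely many pairs $C,C'$ of such products.
\end{remark}

\begin{remark}
If $2\beta K_f\ge1$, choose $\alpha\in(0,1)$ with $\beta(2K_f)^\alpha<1$. In the metric $d^\alpha$, the maps $\bc(\cdot,\bu)$ and $\bff(\cdot,\bu,\bw)$ have Lipschitz constants $2K_c(\diam\X)^{1-\alpha}$ and $(2K_f)^\alpha$. The same proof then bounds the regret by
\[
\frac{4K_c(\diam\X)^{1-\alpha}}{(1-\beta)^2\,(1-\beta(2K_f)^\alpha)}\,L_\X^\alpha .
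\]
H\"older exponents of this kind appear for the optimal value function in \cite{MottePham}.
\end{remark}

The next example shows that the short proof loses nothing in the constant. For finite MDPs without a metric structure, examples with the same dependence on $1-\beta$ are given in \cite{VanRoy}.

\begin{example}
Take $N=1$ and $\X=[-L,L]$, with bins $[-L,0)$ and $[0,L]$ and weight $\pi=\frac12(\delta_{-L}+\delta_L)$. Fix $K_c>0$, $0<K_f\le\frac14$, $0<\theta<2K_fL$ and $0<p<4\beta K_cL/(1-\beta)$. Let $\U=\{0,R\}$ with $R=\max\{4L,p/K_c\}$. There is no noise. Writing $s=x+\int y\,\mu(dy)$, define
\[
f(x,0,\mu)=\theta+K_fs,\qquad f(x,R,\mu)=\theta-K_fs,\qquad c(x,u,\mu)=K_cs+pu/R .
\]
Assumption \ref{as:main} holds, $L_\X=L$, and $s=2x$ along trajectories.

In the finite model, action $0$ keeps the bin and action $R$ switches it. A stage costs $-2K_cL$ in the left bin and $2K_cL$ in the right bin, plus $p$ for a switch. Staying in the left bin is optimal. Leaving the right bin at once, instead of staying forever, saves $4\beta K_cL/(1-\beta)-p>0$. So $\hat g$ uses $R$ in the right bin.

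In the true system, the point $x_0=\theta/(1+2K_f)$ lies in the right bin and is fixed by action $R$. Hence $\hat\gamma$ pays at least $p$ at every stage. Always using action $0$ keeps the state in $[0,2\theta]$ and costs at most $4K_c\theta$ per stage. The regret is therefore at least $(p-4K_c\theta)/(1-\beta)$.

As $\theta\downarrow0$ and $p\uparrow4\beta K_cL/(1-\beta)$, this tends to $\beta(1-2\beta K_f)$ times the bound of Theorem \ref{thm:main}. That ratio tends to $1$ as $\beta\to1$ and $K_f\to0$.
\end{example}

\section{Approximations for the Infinite Population}\label{sec:infinite}

In this section we treat the two schemes of \cite[Section 5]{BBK} together. Assumption \ref{as:main} is now required for all $\mu,\mu'\in\cP(\X)$.

\subsection{Finite State Models via Aggregation and Sampling}

The state of the infinite population is a measure $\mu\in\cP(\X)$. An action is an element $\Theta$ of $U(\mu)$, the set of probability measures on $\X\times\U$ with first marginal $\mu$. The stage cost is $k(\Theta)=\int c(x,u,\mu)\,\Theta(dx,du)$. The next state $F(\Theta,w^0)$ is the law of $f(x,u,\mu,w^1,w^0)$ for fixed $w^0$, where $(x,u)\sim\Theta$ is independent of $w^1$. We write $K_\beta(\mu_0,\gamma)$ for the discounted cost of a policy, and $K^*_\beta(\mu_0)$ for its infimum over all history dependent, possibly randomized, policies.

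Fix $n\ge1$, and let $\phi_\#\mu$ be the image of $\mu$ under $\phi$. Each scheme rounds $\mu$ to a measure $[\mu]\in\cP_n(\hat\X)$.
\begin{itemize}
\item \emph{Aggregation:} $[\mu]$ is a point nearest to $\phi_\#\mu$ in the $\ell^1$ norm, with ties broken in a fixed order.
\item \emph{Sampling:} $[\mu]$ is the empirical measure of $n$ fresh independent samples from $\phi_\#\mu$.
\end{itemize}
Put $e_n=\sup_\mu E\|\phi_\#\mu-[\mu]\|_1$. In \cite{BBK} this quantity is called $m_n$ for aggregation and $M_n$ for sampling.

The approximate model has states $\nu\in\cP_n(\hat\X)$, actions $\Theta\in U(\nu)$, cost $k(\Theta)$ and next state $[F(\Theta,w^0)]$. We reuse the letters $V$ and $Q$ for its Bellman equation:
\[
V(\nu)=\inf_{\Theta\in U(\nu)}Q(\Theta),\qquad Q(\Theta)=k(\Theta)+\beta E\big[V([F(\Theta,w^0)])\big].
\]
As in \cite{BBK}, we suppose that an optimal policy of this model is given. That is, the infimum is attained at $\Theta_\nu=\gamma_\nu(du|x)\nu(dx)$, where $\gamma_\nu$ is a kernel from $\hat\X$ to $\U$. The induced policy $\hat\gamma^n$ acts in state $\mu$ as follows.
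\begin{itemize}
\item Form $\nu=[\mu]$, the same for all agents.
\item An agent at $x$ draws its action from $\gamma_\nu(\cdot|\phi(x))$.
\end{itemize}

\subsection{Near Optimality of the Induced Policies}

Give $\X\times\U$ the metric $\|x-x'\|+\|u-u'\|$, and put $\Delta=\diam\X+\diam\U$.

\begin{lemma}\label{lem:coupling}
Let Assumption \ref{as:main} hold, and let $\mu\in\cP(\X)$ and $\nu\in\cP(\hat\X)$.
\begin{itemize}
\item[i.)] In the distance $W_1$, the map $k$ is $2K_c$-Lipschitz and each $F(\cdot,w^0)$ is $2K_f$-Lipschitz.
\item[ii.)] For each $\Theta\in U(\mu)$ there is $\Theta'\in U(\nu)$ with $W_1(\Theta,\Theta')\le W_1(\mu,\nu)$.
\item[iii.)] If $\Theta=\gamma(du|\phi(x))\mu(dx)$ and $\Theta'=\gamma(du|x)\nu(dx)$ for some kernel $\gamma$, then
\[
W_1(\mu,\nu)\le W_1(\Theta,\Theta')\le L_\X+\tfrac\Delta2\|\phi_\#\mu-\nu\|_1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:coupling}.
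\end{proof}

The following result gives \cite[Theorems 4 and 5]{BBK} with an explicit constant. The condition $2\beta K_f<1$ is missing from the statement of the first of those theorems, but its proof uses it.

\begin{theorem}\label{thm:infinite}
Let Assumption \ref{as:main} hold with $2\beta K_f<1$. For either scheme and every $\mu_0\in\cP(\X)$,
\[
K_\beta(\mu_0,\hat\gamma^n)-K^*_\beta(\mu_0)\le\frac{4K_c}{(1-\beta)^2(1-2\beta K_f)}\Big(L_\X+\frac\Delta2e_n\Big).
\]
\end{theorem}

\begin{proof}
Put $\eps=\Lambda(L_\X+\frac\Delta2e_n)$. With $\nu$ ranging over $\cP_n(\hat\X)$, define
\[
h(\mu)=\max_\nu\{V(\nu)-\Lambda W_1(\mu,\nu)\},\qquad D=\max_\nu\{h(\nu)-V(\nu)\}.
\]
Then $h$ is $\Lambda$-Lipschitz and $0\le h(\nu)-V(\nu)\le D$. By Lemma \ref{lem:coupling}(i), the function $Th(\Theta):=k(\Theta)+\beta E[h(F(\Theta,w^0))]$ is also $\Lambda$-Lipschitz. By Lemma \ref{lem:coupling}(iii), $\Lambda E[W_1(\mu,[\mu])]\le\eps$, so
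\[
h(\mu)-\eps-D\le E[V([\mu])]\le h(\mu)+\eps .
\]
Applying this at $\mu=F(\Theta,w^0)$ gives the analogue of \eqref{eq:sandwich}:
\[
Th(\Theta)-\beta\eps-\beta D\le Q(\Theta)\le Th(\Theta)+\beta\eps .
\]

Given $\Theta\in U(\mu)$ and $\nu$, take $\Theta'$ from Lemma \ref{lem:coupling}(ii). The right inequality gives $V(\nu)\le Q(\Theta')\le Th(\Theta)+\Lambda W_1(\mu,\nu)+\beta\eps$. Maximizing over $\nu$, we get
\begin{equation}\label{eq:all2}
Th(\Theta)\ge h(\mu)-\beta\eps\qquad\text{for all $\mu$ and all }\Theta\in U(\mu).
\end{equation}
The left inequality gives
\begin{equation}\label{eq:prescribed2}
Th(\Theta_\nu)\le V(\nu)+\beta\eps+\beta D .
\end{equation}
Together these yield $D\le2\beta\eps+\beta D$, so $D\le2\beta\eps/(1-\beta)$.

Let $\Theta$ be the action of $\hat\gamma^n$ in state $\mu$, and let $\nu=[\mu]$. Then
\[
Th(\Theta)-h(\mu)\le Th(\Theta_\nu)-V(\nu)+\Lambda W_1(\Theta,\Theta_\nu)+\Lambda W_1(\mu,\nu).
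\]
By \eqref{eq:prescribed2} and Lemma \ref{lem:coupling}(iii), the right side has mean at most $\beta\eps+\beta D+2\eps$. The identity of Lemma \ref{lem:T}(ii) holds for this model, with the same proof. Using it together with \eqref{eq:all2}, we conclude that
\[
K_\beta(\mu_0,\hat\gamma^n)-K^*_\beta(\mu_0)\le\frac{2\eps+2\beta\eps+\beta D}{1-\beta}\le\frac{2\eps}{(1-\beta)^2}.\qedhere
\]
\end{proof}

\appendix
\section{Proofs of Technical Results}

\subsection{Proof of Lemma \ref{lem:coupling}}\label{app:coupling}

A coupling of two state-action laws also couples their first marginals. So the $W_1$ distance between the marginals is at most $W_1(\Theta,\Theta')$. This proves the first inequality in (iii).

(i) Couple $\Theta$ and $\Theta'$ optimally, and use the same idiosyncratic noise for both. In Assumption \ref{as:main}, the term $\|x-x'\|+\|u-u'\|$ then has mean $W_1(\Theta,\Theta')$. The term involving the marginals is at most $W_1(\Theta,\Theta')$. This gives both constants.

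(ii) Let $(x,x')$ be an optimal coupling of $\mu$ and $\nu$. Draw $u$ from the conditional law of the action given $x$ under $\Theta$, and let $\Theta'$ be the law of $(x',u)$. The pairs $(x,u)$ and $(x',u)$ are at mean distance $W_1(\mu,\nu)$.

(iii) If $(x,u)\sim\Theta$, then $(\phi(x),u)$ is within $L_\X$ of $(x,u)$ and has law $\Theta''=\gamma(du|x)\,\phi_\#\mu(dx)$. Since $\Theta''$ and $\Theta'$ have the same kernel, $\|\Theta''-\Theta'\|_1=\|\phi_\#\mu-\nu\|_1$. They can therefore be coupled so that they differ with probability $\frac12\|\phi_\#\mu-\nu\|_1$, and then by at most $\Delta$. The triangle inequality finishes the proof. \qed

\end{document}
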